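\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hG}{\widehat G}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Nearly Sharp Bounds for the Error of a Single Experiment in Gradient Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Error of a Single Experiment in Gradient Approximation}
\institute{}
\maketitle

\begin{abstract}
In this paper we study the accuracy that a gradient estimate can guarantee on a single experiment. The function has an $H$-Lipschitz Hessian on $\R^n$, its values carry independent Gaussian noise of variance $\lambda^2$, and $H$ and $\lambda$ are known. Boresta, Colombo, De Santis and Lucidi proposed a deterministic mixture of central differences because random schemes leave a risk $\alpha$ of a large error. We prove lower bounds for every scheme with $N$ evaluations, including adaptive and randomized ones, and give schemes that nearly attain them. For $N\ge 2n$ and $0<\alpha\le1/4$, the smallest error that can be guaranteed with probability $1-\alpha$ is determined up to absolute constants when $\alpha\ge e^{-N}$, and up to a factor $\mathcal O(\log^2N)$ otherwise. In the first range the deterministic mixture loses a factor of order at least $n^{1/6}$. In high dimension it cannot catch up before $\log(1/\alpha)$ is of order $nN$.

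We also consider several guarantees at once. If the tolerances are at most $(nH\lambda^2)^{1/3}$ and differ by factors of at least two, the cost of meeting all of them is, up to constants, the sum of the separate costs. A nonlinear mixture of central differences attains this cost, while linear schemes can need polynomially more evaluations. Finally, no scheme is optimal at all confidence levels: for large $N/n$, the least possible loss over $e^{-N}\le\alpha\le1/4$ is a factor of order $\log^{1/3}(N/n)$.
\end{abstract}

\section{Introduction}

Many algorithms for derivative free optimization replace the gradient of the objective by an estimate built from noisy function values. The estimate may use finite differences along the coordinate axes or along random directions, and the choice between the two is a matter of debate \cite{berahas,scheinberg}.

Boresta, Colombo, De Santis and Lucidi \cite{boresta} argue for the deterministic choice. They observe that a random scheme with small variance can still have a large error on the one experiment that is actually performed. They propose the Normalized Mixed Finite Difference scheme (NMXFD), a convex combination of central differences with several step sizes along each axis. For functions with a Lipschitz Hessian they prove a sure bound on its truncation error, and they show that under Gaussian noise its variance is $\mathcal O(1/N)$, where $N$ is the number of evaluations. Their proposal raises two questions. How small must the accepted risk be before a deterministic scheme becomes competitive? And what can be gained on a single experiment by mixing step sizes?

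Most earlier work measures the error on average. Brekelmans et al.\ \cite{brekelmans} compare finite differences with factorial designs, Lam, Li and Zhang \cite{lam} study the minimax mean squared error, and Alabdulkareem and Honorio \cite{honorio} give lower bounds on the expected error. Differences along random orthonormal directions are analysed in \cite{feng,kozak}, and lower bounds on the expected optimization error with adaptive queries are proved in \cite{shamir,akhavan,loginov}. The closest results on the probability of failure are those of Berahas et al.\ \cite{berahas}, who give sample sizes that suffice for particular random schemes at a given confidence level. We know of no lower bound for general gradient estimates that shows the dependence on the confidence level.

In this paper we answer both questions in the model of \cite[Sect.~4]{boresta}, with an $H$-Lipschitz Hessian and independent Gaussian noise of variance $\lambda^2$. Let $N\ge2n$ and $0<\alpha\le1/4$. The smallest error that can be guaranteed with probability $1-\alpha$ is
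\begin{equation}\label{eq:intro}
(nH\lambda^2)^{1/3}\,u^{1/3}\min\{1+u,n\}^{1/6},\qquad u=\frac{n+\log(1/\alpha)}{N},
\end{equation}
up to absolute constants if $\alpha\ge e^{-N}$, and up to a factor $\mathcal O(\log^2N)$ otherwise. For NMXFD the minimum in \eqref{eq:intro} must be replaced by $n$, whatever steps and convex weights are chosen. Thus in high dimension random directions remain ahead until $\log(1/\alpha)$ is of order $nN$.

Mixing step sizes becomes useful when one estimate has to satisfy several guarantees. For tolerances that are at most $(nH\lambda^2)^{1/3}$ and differ by factors of at least two, we show that the costs of the guarantees add up. The total cost is attained by using one step size for each tolerance and combining the results through projections. A linear combination cannot attain it in general.

Formula \eqref{eq:intro} for constant $\alpha$ follows from standard arguments, such as those in \cite{feng,shamir}, and we do not claim it as new. Our contribution is the dependence on $\alpha$ and the treatment of simultaneous guarantees. The passage from randomized to deterministic rates as the risk decreases was studied for numerical integration by Kunsch and Rudolf \cite{kunsch}, and general tools for minimax quantiles are developed in \cite{ma}. Estimators that serve many confidence levels were studied for the mean in \cite{devroye}. Our way of combining estimates is a variant of Lepski's method \cite{lepski}, and our summation over tolerances resembles the lower bound for best arm identification in \cite{carpentier}. The hardest step is the lower bound for $\alpha<e^{-N}$. It uses a Gaussian random field that cancels a linear function on any given $N$ points with a probability that we can bound from below. The smoothing of Lipschitz functions in that construction is in the spirit of \cite{hinrichs,jls}.

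Section~\ref{sec:problem} states the problem. Section~\ref{sec:upper} presents the nonlinear mixture and bounds its cost, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:compare} derives \eqref{eq:intro} and compares the schemes, also under bounded noise. Section~\ref{sec:concl} concludes, and the random field is constructed in the Appendix.

\section{The Error of a Single Experiment}\label{sec:problem}

We write $\|\cdot\|$ for the Euclidean norm and for the operator norms that it induces. Let $\F$ be the class of twice continuously differentiable functions $f:\R^n\to\R$ such that
\[
\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|\qquad\text{for all }x,y\in\R^n.
\]
The gradient is wanted at one point, which we take to be the origin.

A \emph{scheme with $N$ evaluations} first draws a random seed. For $j=1,\dots,N$ it chooses $X_j\in\R^n$ as a measurable function of the seed and of $Y_1,\dots,Y_{j-1}$, and it observes
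\[
Y_j=f(X_j)+\epsilon_j .
\]
The $\epsilon_j\sim\mathcal N(0,\lambda^2)$ are independent of each other and of the seed. The scheme then returns an estimate $\hG$, which is a measurable function of the seed and of the observations. It may use $n$, $N$, $H$, $\lambda$ and the guarantees that it is asked to meet. Its \emph{risk at tolerance $t$} is
\[
\rho(t)=\sup_{f\in\F}P_f\big(\|\hG-\nabla f(0)\|>t\big).
\]

\begin{definition}
A \emph{specification} is a list $(t_k,\alpha_k)$, $k=1,\dots,K$, with $t_1>0$, $t_{k+1}\ge2t_k$ and $0<\alpha_k\le1/4$. A scheme \emph{meets} it if $\rho(t_k)\le\alpha_k$ for every $k$.
\end{definition}

We measure tolerances and risks by
\[
\tau_k=\frac{t_k}{t_*},\qquad t_*=(nH\lambda^2)^{1/3},\qquad \ell_k=\log\frac1{\alpha_k},
\]
and drop the index when there is only one requirement. It will turn out that $t_*$ is the order of the best error attainable with $2n$ evaluations. Define
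\begin{equation}\label{eq:I}
\kappa(\tau)=\min\{\max\{\tau,1\},\sqrt n\},\qquad
I(\tau)=\frac{\tau^3}{\kappa(\tau)}=
\begin{cases}
\tau^3,&\tau\le1,\\
\tau^2,&1\le\tau\le\sqrt n,\\
\tau^3/\sqrt n,&\tau\ge\sqrt n.
\end{cases}
\end{equation}
Note that $I(\tau)/\tau^2$ is nondecreasing. The \emph{budget} of a specification is
\begin{equation}\label{eq:B}
\B=\sum_{k=1}^K\frac{n+\ell_k}{I(\tau_k)}.
\end{equation}
The next two sections compare $\B$ with the number of evaluations needed to meet the specification.

The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. Replacing $f(x)$ by $f((\lambda/H)^{1/3}x)/\lambda$ reduces the problem to $H=\lambda=1$ and leaves each $\tau_k$ unchanged. We use this normalization from now on, so that $t_*=n^{1/3}$ and $I(\tau)=t^3/(n\,\kappa(\tau))$.

\section{A Nonlinear Mixture of Central Differences}\label{sec:upper}

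We start from the estimate with a single step size $r>0$ considered in \cite{feng}. Let $U_1,\dots,U_M$ be independent and uniformly distributed on the rotation group $SO(n)$, and let $v_{p,1},\dots,v_{p,n}$ be the columns of $U_p$. Writing $Y(x)$ for a new noisy evaluation at $x$, set
\begin{equation}\label{eq:frames}
\hG_{r,M}=\frac1M\sum_{p=1}^M\sum_{i=1}^n\frac{Y(rv_{p,i})-Y(-rv_{p,i})}{2r}\,v_{p,i}.
\end{equation}
This uses $2nM$ evaluations. We split the error as $\hG_{r,M}-\nabla f(0)=T+\Xi$, where $T$ is the error obtained with exact function values and $\Xi$ is due to the noise.

\begin{lemma}\label{lem:frames}
Let $f\in\F$ and $\ell>0$. Then $\|T\|\le\sqrt n\,r^2/6$ for every choice of the $U_p$, and each of the inequalities
\[
\|T\|\le r^2\Big(1+5\sqrt{\frac{\ell}{nM}}\Big),\qquad
\|\Xi\|\le\frac2r\sqrt{\frac{n+\ell}{M}}
\]
holds with probability at least $1-e^{-\ell}$.
\end{lemma}

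\noindent\textbf{Proof}: For $\|v\|\le1$ let
\[
d(v)=\frac{f(rv)-f(-rv)}{2r}-\nabla f(0)^Tv .
\]
Taylor's formula gives $|d(v)|\le r^2/6$ and
\[
\|\nabla d(v)\|=\big\|\tfrac12\big(\nabla f(rv)+\nabla f(-rv)\big)-\nabla f(0)\big\|\le r^2/2 .
\]
We have $T=M^{-1}\sum_{p,i}d(v_{p,i})v_{p,i}$. By orthonormality and convexity,
\[
\|T\|\le\Psi:=\Big(\frac1M\sum_{p,i}d(v_{p,i})^2\Big)^{1/2}\le\frac{\sqrt n\,r^2}{6}.
\]
This proves the sure bound, and also the first probabilistic bound if $n\le2$.

Let $n\ge3$. The function $d$ is odd, so it has mean zero on the unit sphere. The Poincar\'e inequality on the sphere gives $E[\Psi^2]\le nr^4/(4(n-1))\le r^4$. Moreover $\Psi$ is Lipschitz with constant $L=r^2/(2\sqrt M)$ for the Euclidean norm of the list of all entries of $U_1,\dots,U_M$. Every such function on $SO(n)^M$ satisfies
\[
P(\Psi\ge E[\Psi]+b)\le\exp\big(-(n-2)b^2/(24L^2)\big),\qquad b>0,
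\]
see \cite[Theorem~5.17]{meckes}. Since $n-2\ge n/3$, the bound on $T$ follows.

Finally, given the $U_p$, the entries of $\Xi$ are independent centred Gaussian variables of variance $1/(2r^2M)$. Hence $\|\Xi\|\le(\sqrt n+\sqrt{2\ell})/(r\sqrt{2M})$ with probability at least $1-e^{-\ell}$, which implies the last bound. \hfill$\square$

\medskip
The sure bound on $T$ is the same as the bound proved for NMXFD in \cite[Sect.~3]{boresta}, with $r$ in place of the largest step. Rotating the axes at random therefore preserves that guarantee. The lemma also shows that, for every $u\ge(n+\ell)/(nM)$,
\begin{equation}\label{eq:onestep}
\|\hG_{r,M}-\nabla f(0)\|\le r^2\min\{1+5\sqrt u,\sqrt n\}+\frac{2\sqrt{nu}}{r}
\end{equation}
with probability at least $1-2e^{-\ell}$.

We now use one step size for each requirement of a specification. Let $\eta=1/24$ and
\[
\ell_k'=\max_{i\le k}(\ell_i+k-i+2),\qquad
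r_k^2=\frac{\eta\,t_k}{\kappa(\tau_k)},\qquad
M_k=\Big\lceil\frac{n+\ell'_k}{\eta^3\,n\,I(\tau_k)}\Big\rceil .
\]
Compute $g_k=\hG_{r_k,M_k}$ for every $k$. Starting from $z_K=g_K$, define
\begin{equation}\label{eq:mix}
z_{k-1}=\text{the projection of $g_{k-1}$ onto }\{z:\|z-z_k\|\le t_k/3\},\qquad k=K,\dots,2,
\end{equation}
and return $\hG=z_1$. In this way a more accurate estimate can correct a more reliable one only by a limited amount.

\begin{theorem}\label{thm:upper}
The scheme \eqref{eq:mix} meets the specification with at most $C(\B+nK_+)$ evaluations, where $K_+$ is the number of indices $k$ with $t_k>t_*$.
\end{theorem}

\noindent\textbf{Proof}: Apply \eqref{eq:onestep} with $\ell=\ell'_k$ and $u=\eta^3I(\tau_k)$. In each of the three cases of \eqref{eq:I} we have $\min\{1+5\sqrt u,\sqrt n\}\le6\kappa(\tau_k)$. Also $nu/r_k^2=\eta^2t_k^2$. Therefore
\begin{equation}\label{eq:good}
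\|g_k-\nabla f(0)\|\le8\eta t_k=t_k/3
\end{equation}
with probability at least $1-2e^{-\ell'_k}$.

Fix $k$ and suppose that \eqref{eq:good} holds for all indices from $k$ to $K$. Projection onto a ball that contains $\nabla f(0)$ does not increase the distance from $\nabla f(0)$. By downward induction, $\|z_k-\nabla f(0)\|\le t_k/3$. Whatever the other estimates are, $\|z_1-z_k\|\le\sum_{j\le k}t_j/3\le2t_k/3$. The error is then at most $t_k$, and so
\[
\rho(t_k)\le\sum_{j\ge k}2e^{-\ell_j'}\le2\alpha_k\sum_{i\ge0}e^{-i-2}\le\alpha_k .
\]

The number of evaluations is at most $2nK+C\sum_k(n+\ell_k')/I(\tau_k)$. We have $nK\le\B+nK_+$, because $I(\tau_k)\le1$ when $\tau_k\le1$. Since $I(\tau_k)\ge4^{k-i}I(\tau_i)$ for $k\ge i$, we also have
\[
\sum_k\frac{\ell_k'}{I(\tau_k)}\le\sum_i\sum_{k\ge i}\frac{\ell_i+k-i+2}{4^{k-i}I(\tau_i)}\le C\B,
\]
which completes the proof. \hfill$\square$

\section{Lower Bounds with Noisy Data}\label{sec:lower}

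Fix an arbitrary scheme with $N$ evaluations, and let $P_0$ and $E_0$ refer to its run on the zero function. We show that each requirement constrains the points chosen in this same run. This is what allows the costs to be added. For $\mathbf x=(x_1,\dots,x_N)$ write $Q_f(\mathbf x)=\sum_jf(x_j)^2$, and let $\mathbf X=(X_1,\dots,X_N)$.

\begin{lemma}\label{lem:change}
Suppose that $\rho(t)\le\alpha\le1/4$. Let $f$ be a random function, and let $\mathcal E$ be an event on which $f\in\F$ and $\|\nabla f(0)\|>2t$. If $\Gamma\ge0$ is measurable and
\[
E\big[\mathbf 1_{\mathcal E}\,e^{-Q_f(\mathbf x)/2}\big]\ge e^{-\Gamma(\mathbf x)}\qquad\text{for every }\mathbf x,
\]
then $\log(1/\alpha)\le2E_0[\Gamma(\mathbf X)]$.
\end{lemma}

\noindent\textbf{Proof}: The event $S=\{\|\hG\|\le t\}$ satisfies $P_0(S)\ge3/4$. Fix a realization $f$ on $\mathcal E$. On $S$ the error exceeds $t$ both for $f$ and for $-f$. The density of $P_{\pm f}$ with respect to $P_0$ is $\exp(\pm\sum_jf(X_j)Y_j-Q_f(\mathbf X)/2)$, also for adaptive schemes. As $\cosh\ge1$,
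\[
\alpha\ge\tfrac12\big(P_f(S)+P_{-f}(S)\big)\ge E_0\big[\mathbf 1_S\,e^{-Q_f(\mathbf X)/2}\big].
\]
Integrating over $\mathcal E$ and applying Jensen's inequality conditionally on $S$, we get
\[
\alpha\ge E_0[\mathbf 1_Se^{-\Gamma(\mathbf X)}]\ge\tfrac34\exp\big(-\tfrac43E_0[\Gamma(\mathbf X)]\big).
\]
The claim follows because $\log(4/3)\le\frac13\log(1/\alpha)$. \hfill$\square$

\medskip
All our test functions have the same form. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a smooth $Z:\R^n\to\R$ put
\[
\|Z\|_{C^3}=\max_{0\le p\le3}\ \max_{\|z\|\le1}\|\nabla^pZ(z)\| .
\]
Given $t>0$ and $\theta\in\Theta=\{\pm4/\sqrt n\}^n$, define
\begin{equation}\label{eq:test}
f_{\theta,Z}(x)=tR\,\psi(\|z\|^2)\big(\theta^Tz-Z(z)+Z(0)\big),\qquad z=x/R,\quad R=A\sqrt t .
\end{equation}
Suppose that $\|Z\|_{C^3}\le1$. The product rule gives $\|\nabla^3f_{\theta,Z}\|\le Ct/R^2$, so we can fix the absolute constant $A$ in such a way that $f_{\theta,Z}\in\F$. Moreover $\nabla f_{\theta,Z}(0)=t(\theta-\nabla Z(0))$ has norm at least $3t$, and
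\begin{equation}\label{eq:small}
|f_{\theta,Z}(x)|\le5t\|x\|\,\mathbf 1_{\{\|x\|^2\le A^2t\}} .
\end{equation}
We write $f_\theta$ for $f_{\theta,0}$. If $\theta$ is uniform on $\Theta$, then
\begin{equation}\label{eq:second}
E[f_\theta(x)^2]\le\frac{16t^2}{n}\|x\|^2\,\mathbf 1_{\{\|x\|^2\le A^2t\}} .
\end{equation}

\begin{theorem}\label{thm:sum}
Every scheme that meets a specification satisfies
\[
N\ge n\qquad\text{and}\qquad N\ge c\sum_{k=1}^K\frac{n+\ell_k}{\tau_k^3}.
\]
In particular, if $t_K\le t_*$, the least number of evaluations with which the specification can be met lies between $c\B$ and $C\B$.
\end{theorem}

\noindent\textbf{Proof}: We first bound the terms with $\ell_k$. Use $f_\theta$ with $t=t_k$ and $\theta$ uniform. By Jensen's inequality, Lemma~\ref{lem:change} applies with $\Gamma(\mathbf x)=E[Q_{f_\theta}(\mathbf x)]/2$. From \eqref{eq:second} and $\tau_k^3=t_k^3/n$ we obtain
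\[
\sum_k\frac{\ell_k}{\tau_k^3}\le16\,E_0\Big[\sum_{j=1}^N\sum_k\frac{\|X_j\|^2}{t_k}\mathbf 1_{\{\|X_j\|^2\le A^2t_k\}}\Big]\le32A^2N .
\]
The last step holds because the nonzero terms of the inner sum are at most $A^2$ and decrease at least by half from one to the next.

For the terms with $n$ it is enough to prove $N\ge cn/\tau_1^3$. We use Assouad's method, as in \cite{shamir}. Take $t=t_1$, write $P_\theta$ for $P_{f_\theta}$, and let $\theta^i$ be $\theta$ with the sign of its $i$-th entry changed. The Kullback--Leibler divergences satisfy
\[
\frac1n\sum_{i=1}^n\mathrm{KL}(P_\theta,P_{\theta^i})
=\frac1{2n}E_\theta\Big[\sum_{j}\sum_{i}(f_\theta-f_{\theta^i})(X_j)^2\Big]
\le\frac{32A^2Nt^3}{n^2}.
\]
By Pinsker's and Jensen's inequalities, the total variation distance between $P_\theta$ and $P_{\theta^i}$, averaged over $i$ and $\theta$, is at most $4A\sqrt{Nt^3}/n$. For uniform $\theta$, the expected fraction of entries of $\hG$ whose sign differs from that of $\theta$ is therefore at least $\frac12(1-4A\sqrt{Nt^3}/n)$. On the other hand, $\|\hG-t\theta\|\le t$ allows at most $n/16$ wrong signs, so this expected fraction is at most $\frac14+\frac1{16}$. It follows that $N\ge cn^2/t^3=cn/\tau_1^3$.

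Finally, suppose that $N<n$, and let $f(x)=g^Tx$, where $g$ has independent $\mathcal N(0,b^2)$ entries. The likelihood depends on $g$ only through its projection on the span of the $X_j$. Given the seed and the data, the component of $g$ along a unit vector orthogonal to this span is still $\mathcal N(0,b^2)$. Letting $b\to\infty$ gives $\rho(t_1)=1$, a contradiction. The last assertion follows from Theorem~\ref{thm:upper}, since $K_+=0$ and $I(\tau_k)=\tau_k^3$ in that case. \hfill$\square$

\medskip
For tolerances above $t_*$ the two theorems differ by the factor $\kappa(\tau)$, which can be as large as $\sqrt n$. To reduce the gap we choose $Z$ at random. The typical size of $\theta^Tz$ at a unit vector $z$ is $1/\sqrt n$. The next lemma says that, up to logarithms, $Z$ can reduce this size by a factor $\sqrt\kappa$ at any $N$ points, at the price of a factor $e^{-\kappa^2}$ in probability for each point. From now on
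\[
w=\sqrt{\log(N+2)} .
\]

\begin{lemma}\label{lem:field}
There is an absolute constant $A_1\ge1$ with the following property. Let $N\ge n$ and $A_1w^2\le\kappa\le\sqrt n$. There is a smooth centred Gaussian field $Z$ on $\R^n$, whose law depends only on $n$, $N$ and $\kappa$, such that for all points $z_1,\dots,z_N$ of the unit ball
\[
P\Big(\|Z\|_{C^3}\le1,\ \max_j|\theta^Tz_j-Z(z_j)+Z(0)|\le\frac{Cw^3}{\sqrt{n\kappa}}\Big)\ge e^{-CN\kappa^2w^2}.
\]
Here $\theta$ is uniform on $\Theta$ and independent of $Z$.
\end{lemma}

\noindent\textbf{Proof}: The construction is given in the Appendix.

\begin{theorem}\label{thm:all}
Every scheme that meets a specification satisfies
\[
N\log^4(N+2)\ge c\,\B .
\]
\end{theorem}

\noindent\textbf{Proof}: Write $\kappa_k=\kappa(\tau_k)$ and $I_k=I(\tau_k)$. By Theorem~\ref{thm:sum} we have $N\ge n$, and the indices with $\kappa_k<A_1w^2$ contribute at most $Cw^2N$ to $\B$. All sums over $k$ below run over the remaining indices. For these, $\tau_k>1$ and $I_k\ge\tau_k^2$, so that $\sum_kn/I_k\le2n\le2N$.

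Fix such an index. Take $f=f_{\theta,Z}$ with $t=t_k$, where $Z$ is the field of Lemma~\ref{lem:field} for $\kappa=\kappa_k$, and let $\mathcal E=\{\|Z\|_{C^3}\le1\}$. Given $\mathbf x$, apply that lemma to the points $x_j/R$, replacing those outside the unit ball by the origin. On the event in the lemma we have
\[
f(x_j)^2\le\frac{Ct_k^2R^2w^6}{n\kappa_k}\le Cw^6I_k\qquad\text{for all }j,
\]
and \eqref{eq:small} holds too. Hence Lemma~\ref{lem:change} applies with
\[
\Gamma(\mathbf x)=CN\kappa_k^2w^2+C\sum_{j=1}^N\min\{w^6I_k,\,t_k^2\|x_j\|^2\}\,\mathbf 1_{\{\|x_j\|^2\le A^2t_k\}} .
\]
Since $\kappa_k^2/I_k=\min\{1,\sqrt n/\tau_k\}^3$ and $t_k^2/I_k\le n^{3/2}/t_k$, it gives
\begin{align*}
\frac{\ell_k}{I_k}\le{}&CNw^2\min\Big\{1,\frac{\sqrt n}{\tau_k}\Big\}^3\\
&+C\,E_0\Big[\sum_{j=1}^N\min\Big\{w^6,\frac{n^{3/2}\|X_j\|^2}{t_k}\Big\}\mathbf 1_{\{\|X_j\|^2\le A^2t_k\}}\Big].
\end{align*}
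We sum over $k$ and use $t_{k+1}\ge2t_k$. The first terms add up to at most $CNw^2\log(2n)$. For each $j$, the terms inside the expectation add up to at most
\[
\sum_{i\ge0}\min\{w^6,A^2n^{3/2}2^{-i}\}\le Cw^6\log(2n).
\]
As $\log(2n)\le Cw^2$, we conclude that $\B\le CNw^8$. \hfill$\square$

\begin{remark}\label{rem:log}
Some power of $\log N$ is needed in Theorem~\ref{thm:all}. Consider the full factorial estimate $\hG=(hN)^{-1}\sum_{v\in\{\pm1\}^n}Y(hv)\,v$, with $N=2^n$ and $h=r/\sqrt n$ (see \cite{brekelmans}). By the error bound of the trapezoidal rule, each entry of its mean is within $h^2/3$ of the same entry of $N^{-1}\sum_v\nabla f(hv)$. The latter vector is within $r^2/2$ of $\nabla f(0)$, so the bias is at most $r^2$. The noise has independent entries of variance $n/(r^2N)$. With $r^2=n^{5/6}$ and $\ell=n^{3/2}N$, the error is at most $C\sqrt n\,t_*$ with probability at least $1-e^{-\ell}$. The budget of this requirement is at least $c\sqrt n\,N\ge cN\sqrt{\log N}$.
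\end{remark}

\section{Comparison of the Schemes}\label{sec:compare}

\subsection{One confidence level}

Let $e(N,\alpha)$ be the infimum of the tolerances $t$ for which some scheme with $N$ evaluations has $\rho(t)\le\alpha$. Put $u=(n+\log(1/\alpha))/N$.

\begin{corollary}\label{cor:one}
Let $N\ge2n$, $0<\alpha\le1/4$ and $\bar\tau=u^{1/3}\min\{1+u,n\}^{1/6}$. Then
\[
c\,\max\Big\{u^{1/3},\frac{\bar\tau}{\log^2(N+2)}\Big\}\le\frac{e(N,\alpha)}{t_*}\le C\bar\tau .
\]
If $\alpha\ge e^{-N}$, both sides are of order $u^{1/3}$.
\end{corollary}

\noindent\textbf{Proof}: For the upper bound, use \eqref{eq:onestep} with $M=\lfloor N/(2n)\rfloor$, $\ell=\log(2/\alpha)$ and $8u$ in place of $u$, and minimize over $r$. Conversely, suppose that $\rho(\tau t_*)\le\alpha$. Theorem~\ref{thm:sum} gives $\tau^3\ge cu$, and Theorem~\ref{thm:all} gives $I(\tau)\ge cu/\log^4(N+2)$. Checking the cases $u\le1$, $1\le u\le n$ and $u\ge n$ shows that $I(\bar\tau)\le Cu$. If $\tau\le\bar\tau$, then $I(\tau)\le(\tau/\bar\tau)^2I(\bar\tau)$, and the lower bound follows. Finally, $\alpha\ge e^{-N}$ implies $u\le3/2$. \hfill$\square$

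\medskip
We compare this with the estimates whose entries are
\begin{equation}\label{eq:nmxfd}
\hG_i=\sum_{j=1}^ma_j\frac{Y(h_je_i)-Y(-h_je_i)}{2h_j},\qquad a_j\ge0,\quad\sum_{j=1}^ma_j=1,
\end{equation}
where the $e_i$ are the coordinate vectors, the steps $h_j>0$ and the weights are fixed, and $N=2mn$. NMXFD is the case of equally spaced steps and weights derived from a Gaussian kernel.

\begin{proposition}\label{prop:nmxfd}
If the estimate \eqref{eq:nmxfd} has $\rho(t)\le\alpha\le1/4$, then $t\ge c\,t_*u^{1/3}n^{1/6}$.
\end{proposition}

\noindent\textbf{Proof}: Put $b=\sum_ja_jh_j^2/6$ and $\nu=\sum_ja_j^2/(2h_j^2)$. H\"older's inequality, applied to $a_j=(a_jh_j^2)^{1/3}(a_j^2/h_j^2)^{1/3}$, gives $12\,m\,b\,\nu\ge1$. For $f(x)=\sum_ix_i^3/6$, which belongs to $\F$, the entries of the error are independent $\mathcal N(b,\nu)$ variables. Its norm exceeds $\sqrt n\,b$ with probability at least $1/2$, so $t\ge\sqrt n\,b$. For $f=0$ the squared error is $\nu$ times a chi-squared variable with $n$ degrees of freedom, so $t^2\ge c\nu(n+\ell)$. Multiplying, we get $t^3\ge c\sqrt n\,(n+\ell)/m\ge cn^{3/2}u$. \hfill$\square$

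\medskip
Table~\ref{tab} summarizes the comparison. In its last row only the sure bound on $T$ is used, so replicated central differences along the axes are optimal there up to the logarithmic factor.

\begin{table}[htbp]
\centering
\caption{Order of the error guaranteed with probability $1-e^{-\ell}$, in units of $t_*$, for $N\ge2n$ and $\ell\ge\log4$. The starred entries are determined up to a factor $\log^2(N+2)$.}\label{tab}
\begin{tabular}{lll}
\toprule
Range & Best scheme & Lower bound for NMXFD\\
\midrule
$\ell\le n$ & $(n/N)^{1/3}$ & $n^{1/6}(n/N)^{1/3}$\\
$n\le\ell\le N$ & $(\ell/N)^{1/3}$ & $n^{1/6}(\ell/N)^{1/3}$\\
$N\le\ell\le nN$ & $(\ell/N)^{1/2}$\quad$*$ & $n^{1/6}(\ell/N)^{1/3}$\\
$\ell\ge nN$ & $n^{1/6}(\ell/N)^{1/3}$\quad$*$ & $n^{1/6}(\ell/N)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Several confidence levels}

The step size used in Corollary~\ref{cor:one} depends on $\alpha$. The next result gives the price of using one scheme for all the risks $\alpha\ge e^{-N}$.

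\begin{corollary}\label{cor:many}
Let $\gamma_*$ be the infimum of the numbers $\gamma$ for which a single scheme with $N$ evaluations satisfies
\[
\rho\Big(\gamma\,t_*\Big(\frac{n+\log(1/\alpha)}{N}\Big)^{1/3}\Big)\le\alpha\qquad\text{for all }\alpha\in[e^{-N},1/4].
\]
If $N/n$ exceeds an absolute constant, then
\[
c\log^{1/3}(N/n)\le\gamma_*\le C\log^{1/3}(N/n).
\]
\end{corollary}

\noindent\textbf{Proof}: Let $K=\lceil\log_8(2N/n)\rceil$, and consider the specification with $n+\ell_k=8^kn$ and $\tau_k=\gamma(8^kn/N)^{1/3}$. A scheme as in the statement meets its first $K-2$ requirements, since these have $\ell_k\le N$. Theorem~\ref{thm:sum} then gives $N\ge c(K-2)N/\gamma^3$, which is the lower bound.

For the upper bound take $\gamma=C_1K^{1/3}$, with $C_1\ge1$. We have $\tau_K\le3\gamma$ and $1/I(\tau)\le(1+\tau)/\tau^3$. Therefore
\[
\B\le N(K+6\gamma)/\gamma^3,\qquad K_+\le1+\log_2(3\gamma).
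\]
If $C_1$ is a large constant and $N/n$ is large enough, Theorem~\ref{thm:upper} meets the specification with at most $N$ evaluations. Given $\alpha\in[e^{-N},1/4]$, take the least $k$ with $\ell_k\ge\log(1/\alpha)$, which exists because $\ell_K\ge N$. Then $8^kn\le8(n+\log(1/\alpha))$, and hence $\gamma_*\le2\gamma$. \hfill$\square$

\medskip
The projections in \eqref{eq:mix} cannot be replaced by a weighted average. Call a scheme \emph{linear} if $\hG=\sum_jY_jb_j$, where the points $X_j$ and the vectors $b_j\in\R^n$ depend only on the seed. This covers NMXFD, ordinary finite differences and the sampled Gaussian smoothed gradients considered in \cite{boresta}.

\begin{proposition}\label{prop:linear}
A linear scheme that meets a specification with $K=2$ satisfies $N\ge c\,\ell_2/(\tau_1\tau_2^2)$.
\end{proposition}

\noindent\textbf{Proof}: Given the seed, $\hG$ is Gaussian with covariance $\Sigma=\sum_jb_jb_j^T$. Choose $y>0$ so that a standard normal variable exceeds $y$ in absolute value with probability $3\alpha_2$. Then $y^2\ge c\ell_2$. The second requirement, applied to $f=0$, shows that $\|\Sigma\|>t_2^2/y^2$ with probability at most $1/3$.

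Now take $f=f_\theta$ with $t=t_1$ and $\theta$ uniform, and let $\mu=\sum_jf(X_j)b_j$. If $\|\mu-t_1\theta\|>t_1$, the error exceeds $t_1$ with conditional probability at least $1/2$. Hence $\|\mu\|<3t_1$ with probability at most $1/2$. By \eqref{eq:second} and Markov's inequality, $Q_f(\mathbf X)>128A^2Nt_1^3/n$ with probability at most $1/8$. Since $\frac13+\frac12+\frac18<1$, there is an outcome for which
\[
9t_1^2\le\|\mu\|^2\le\|\Sigma\|\,Q_f(\mathbf X)\le\frac{Ct_2^2}{\ell_2}\cdot\frac{Nt_1^3}{n}.
\]
This is the claim, because $t_1t_2^2=n\tau_1\tau_2^2$. \hfill$\square$

\medskip
For example, let $N_0\ge8n$ and consider the requirements $(\tau_1,\alpha_1)=((n/N_0)^{1/3},1/4)$ and $(\tau_2,\alpha_2)=(1,e^{-N_0})$. The mixture \eqref{eq:mix} meets them with two step sizes and $CN_0$ evaluations. Every linear scheme needs at least $cN_0(N_0/n)^{1/3}$ evaluations.

\subsection{Bounded noise}

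Under Gaussian noise, part of the risk comes from the data. The concern raised in \cite{boresta} is the part that comes from the random directions. To isolate it, suppose in this subsection that an evaluation returns $f(x)+\epsilon(x)$, where $\epsilon$ is a fixed unknown measurable function with $|\epsilon|\le\lambda$. The supremum in the risk is now taken over $f$ and $\epsilon$. The value $\alpha=0$, with $\ell=\infty$, is allowed.

\begin{proposition}\label{prop:bounded}
Let $N\ge2n$, $0\le\alpha\le1/4$ and $\bar\kappa=\min\{1+\sqrt{\ell/N},\sqrt n\}$. Under bounded noise,
\[
\frac{c\,t_*\bar\kappa^{1/3}}{\log^2(N+2)}\le e(N,\alpha)\le C\,t_*\bar\kappa^{1/3}.
\]
\end{proposition}

\noindent\textbf{Proof}: Use \eqref{eq:frames} with $M=\lfloor N/(2n)\rfloor$. Now $\|\Xi\|\le\sqrt n/r$ surely, and Lemma~\ref{lem:frames} gives $\|T\|\le10r^2\bar\kappa$ with probability at least $1-\alpha$. The choice $r^3=\sqrt n/\bar\kappa$ proves the upper bound.

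Suppose that $\rho(t)\le\alpha$. When all the answers are zero, $\|\hG\|\le t$ with probability at least $3/4$. For $f=f_{\theta,Z}$ let $\epsilon$ be $-f$ truncated to $[-1,1]$, so that the answer is zero wherever $|f|\le1$. Averaging over $(\theta,Z)$ gives
\begin{equation}\label{eq:bounded}
\alpha\ge\tfrac34\inf_{\mathbf x}P\big(\|Z\|_{C^3}\le1,\ \max_j|f_{\theta,Z}(x_j)|\le1\big).
\end{equation}
Put $\kappa=c_1\bar\kappa/w$, where $c_1\le1/2$ is a small absolute constant.

If $\kappa\ge A_1w^2$, then $\bar\kappa\ge2$ and so $\bar\kappa^2\le4\ell/N$. For small $c_1$, the lower bound in Lemma~\ref{lem:field} is positive and at least $\sqrt\alpha$, hence larger than $4\alpha/3$. By \eqref{eq:bounded} we must have $CtRw^3/\sqrt{n\kappa}>1$, that is, $t^3\ge cn\bar\kappa/w^7$.

If $\kappa<A_1w^2$, then $\bar\kappa\le Cw^3$, and we take $Z=0$. By Hoeffding's inequality, $\max_j|f_\theta(x_j)|\le CtRw/\sqrt n$ with probability at least $1/2$. As $3/8>\alpha$, inequality \eqref{eq:bounded} forces $t^3\ge cn/w^2\ge cn\bar\kappa/w^5$. In both cases the lower bound follows from $w^{7/3}\le\log^2(N+2)$. \hfill$\square$

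\section{Conclusions}\label{sec:concl}

In this paper we have bounded the accuracy that any gradient estimate can guarantee on a single experiment, for functions with a Lipschitz Hessian and independent Gaussian noise. Central differences along random orthonormal bases keep the sure truncation bound of NMXFD. With a suitable step, they are optimal up to constants for each risk $e^{-N}\le\alpha\le1/4$, and up to a logarithmic factor for smaller risks. In high dimension, NMXFD can be competitive only when $\log(1/\alpha)$ is at least of order $nN$.

Mixing step sizes is useful when several guarantees are required together. For separated tolerances up to $t_*$ their costs add, and a nonlinear mixture attains the sum.

Two gaps remain for tolerances above $t_*$. The best power of the logarithm in Theorem~\ref{thm:all} is only known to lie between $1/2$ and $4$, and our lower bounds account for $n$ rather than for the term $nK_+$ of Theorem~\ref{thm:upper}. We have also assumed that $H$ and $\lambda$ are known and that the number of evaluations is fixed in advance.

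\appendix
\section*{Appendix}

\textbf{Proof of Lemma~\ref{lem:field}}: The field is a sum of white noises averaged over balls of several radii. We first show that it is small with probability at least $1/2$. We then construct a function that nearly agrees with $\theta^Tz$ at the given points, and bound the loss in probability caused by shifting the field by this function.

Choose the integer $J\ge0$ so that $s=2^{-J}$ satisfies
\begin{equation}\label{eq:s}
\sqrt{A_1}\,w/\sqrt\kappa\le s<2\sqrt{A_1}\,w/\sqrt\kappa,
\end{equation}
and put $s_i=2^is$ for $i=0,\dots,J$. Then $n^{-1/4}\le s_i\le1$ and $s_J=1$. The constant $A_1$ is fixed at the end of Step~4, and the constants that appear before that point do not depend on it.

\medskip\noindent\textit{Step 1: the kernel.}
Let $D$ be the ball of radius $\sqrt{n+1}$ centred at the origin, and let $\phi$ be the probability density proportional to $\psi(\|y\|^2-n)$. It is supported in $D$ and is constant on the ball of radius $\sqrt n$. The ratio of the volumes of these balls is $(1+1/n)^{n/2}\le\sqrt e$, so the normalizing factor is at most $\sqrt e/\vol(D)$. By the chain rule, for $0\le p\le4$ and unit vectors $v_1,\dots,v_p$,
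\[
|\partial_{v_1}\cdots\partial_{v_p}\phi(y)|\le C\,\frac{\mathbf 1_D(y)}{\vol(D)}\prod_{k=1}^p\big(1+|v_k^Ty|\big).
\]
If $y$ is uniform on $D$ and $\|v\|=1$, then
\[
E[(v^Ty)^{2k}]=\frac{(2k-1)!!\,(n+1)^k}{(n+2)(n+4)\cdots(n+2k)}\le(2k-1)!!\,.
\]
It follows that, for $0\le p\le4$,
\begin{equation}\label{eq:kernel}
\int|\partial_{v_1}\cdots\partial_{v_p}\phi|\,dy\le C,\qquad
\vol(D)\int|\partial_{v_1}\cdots\partial_{v_p}\phi|^2\,dy\le C .
\end{equation}
For $y$ uniform on $D$ we also have $E[\sqrt{n+1}-\|y\|]=1/\sqrt{n+1}$. Hence a vector $\xi$ with density $\phi$ satisfies $E\big|\|\xi\|-\sqrt n\big|\le C$. A standard Gaussian vector $G$ satisfies the same bound. We denote by $\phi_\sigma$ and $\varphi_\sigma$ the densities of $\sigma\xi$ and $\sigma G$.

\medskip\noindent\textit{Step 2: the field.}
Let $W_0,\dots,W_J$ be independent Gaussian white noises on $\R^n$. Define the smooth stationary fields
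\[
V_i(z)=\vol(D)^{1/2}\int\phi(z-y)\,W_i(dy),\qquad
Z(z)=\sum_{i=0}^J\beta_iV_i(z/s_i),\qquad
\beta_i=\frac{c_0\,s\,s_i^2}{w\sqrt n},
\]
where $c_0$ is a small absolute constant.

For $p\le3$, consider the Gaussian process $\partial_{v_1}\cdots\partial_{v_p}V_i(z)$, indexed by $\|z\|\le1/s_i$ and by unit vectors $v_1,\dots,v_p$. By the second bound in \eqref{eq:kernel}, its variance is at most $C$, and the standard deviation of an increment is at most $C(\|z-z'\|+\sum_k\|v_k-v_k'\|)$. In the metric given by these standard deviations, the index set has diameter at most $C$ and can be covered by $(C/(s_i\delta))^{4n}$ balls of radius $\delta$, for $0<\delta\le1$. Dudley's inequality bounds the expected supremum of a centred Gaussian process by $C$ times the integral over $\delta$ of the square root of the logarithm of the covering number \cite[Sect.~8.1]{vershynin}. The expected supremum of the absolute value of our process is therefore at most $C\sqrt{n\log(2/s_i)}$. This is at most $Cw\sqrt n$, since $s_i\ge n^{-1/4}$ and $n\le N$. Consequently
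\[
E\|Z\|_{C^3}\le Cw\sqrt n\sum_i\beta_is_i^{-3}=Cc_0\sum_i2^{-i}\le\frac18
\]
once $c_0$ is fixed small enough.

Put $z_0=0$. Each $Z(z_j)$ has variance at most $C\sum_i\beta_i^2\le Cs^2/(w^2n)$, so $E[\max_{0\le j\le N}|Z(z_j)|]\le Cs/\sqrt n$. By Markov's inequality, for a suitable absolute constant $C_2$ the symmetric set
\[
\mathcal S=\Big\{V:\ \|V\|_{C^3}\le\tfrac12,\ \max_{0\le j\le N}|V(z_j)|\le C_2s/\sqrt n\Big\}
\]
satisfies $P(Z\in\mathcal S)\ge1/2$.

\medskip\noindent\textit{Step 3: a Lipschitz extension.}
Define the seminorm
\[
|y|_*=\max\Big\{\frac{|y^T(z_j-z_k)|}{\|z_j-z_k\|}:\ 0\le j,k\le N,\ z_j\ne z_k\Big\},
\]
with the value zero if all the points coincide. It satisfies $|z_j-z_k|_*=\|z_j-z_k\|$. The maximum involves at most $(N+1)^2$ unit vectors, so $E|G|_*\le Cw$. For the same reason, Hoeffding's inequality gives $P(|\theta|_*\le\Lambda)\ge1/2$ with $\Lambda=Cw/\sqrt n$.

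Fix $\theta$ with $|\theta|_*\le\Lambda$. Then $|\theta^T(z_j-z_k)|\le\Lambda|z_j-z_k|_*$ for all $j,k$, and in particular $|\theta^Tz_j|\le\Lambda$. Let $q$ be McShane's extension
\[
y\mapsto\min_{0\le j\le N}\big(\theta^Tz_j+\Lambda|y-z_j|_*\big),
\]
truncated to $[-\Lambda,\Lambda]$. It is $\Lambda$-Lipschitz for $|\cdot|_*$, and $q(z_j)=\theta^Tz_j$ for all $j$. In particular $\|q-\varphi_\sigma*q\|_\infty\le C\Lambda w\sigma$ for every $\sigma>0$. Set
\[
q_i=q-\varphi_{\sqrt3\,s_i}*q\quad(i<J),\qquad q_J=q .
\]
These functions are $2\Lambda$-Lipschitz for $|\cdot|_*$. Since $\varphi_{s_i}*\varphi_{\sqrt3\,s_i}=\varphi_{s_{i+1}}$, they satisfy
\begin{equation}\label{eq:telescope}
\sum_{i=0}^J\varphi_{s_i}*q_i=\varphi_s*q,\qquad\|q_i\|_\infty\le C\Lambda ws_i\le\frac{Cw^2s_i}{\sqrt n}.
\end{equation}

We next replace the Gaussian kernel by $\phi$. Both densities are radial, so we may realize $\xi=\|\xi\|\,\omega$ and $G=\|G\|\,\omega$ with the same uniform unit vector $\omega$, independent of the two lengths. By Step~1,
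\[
E|\xi-G|_*\le C\,E|\omega|_*=C\,\frac{E|G|_*}{E\|G\|}\le\frac{Cw}{\sqrt n}.
\]
Thus $\|\phi_{s_i}*q_i-\varphi_{s_i}*q_i\|_\infty\le C\Lambda ws_i/\sqrt n$. Together with \eqref{eq:telescope} and $s\ge1/\sqrt n$, this gives
\begin{equation}\label{eq:approx}
\Big\|q-\sum_{i=0}^J\phi_{s_i}*q_i\Big\|_\infty\le C\Lambda w\Big(s+\frac1{\sqrt n}\Big)\le\frac{Cw^2s}{\sqrt n}.
\end{equation}

\medskip\noindent\textit{Step 4: localization.}
Let $\Omega_i=\bigcup_{j=0}^N(z_j+s_iD)$ and
\[
\zeta=\sum_{i=0}^J\phi_{s_i}*(q_i\mathbf 1_{\Omega_i}).
\]
As $\phi_{s_i}$ is supported in $s_iD$, the indicator functions do not change the values at the points $z_j$. By \eqref{eq:approx},
\begin{equation}\label{eq:fit}
|\zeta(z_j)-\theta^Tz_j|\le Cw^2s/\sqrt n,\qquad j=0,\dots,N .
\end{equation}
The first bound in \eqref{eq:kernel}, together with \eqref{eq:telescope} and \eqref{eq:s}, yields
\[
\|\zeta\|_{C^3}\le C\sum_i\frac{\|q_i\|_\infty}{s_i^3}\le\frac{Cw^2}{\sqrt n\,s^2}\le\frac{C\kappa}{A_1\sqrt n}\le\frac{C}{A_1}.
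\]
We fix $A_1\ge1$ so that $\|\zeta\|_{C^3}\le1/2$.

\medskip\noindent\textit{Step 5: the shift.}
Adding to each white noise $W_i$ the function
\[
\chi_i(y)=\frac{(q_i\mathbf 1_{\Omega_i})(s_iy)}{\beta_i\vol(D)^{1/2}}
\]
adds $\zeta$ to $Z$. The support of $\chi_i$ has volume at most $(N+1)\vol(D)$. Hence
\[
\Delta:=\sum_i\int\chi_i^2\,dy\le(N+1)\sum_i\frac{\|q_i\|_\infty^2}{\beta_i^2}
\le CN\sum_i\frac{w^6}{s^2s_i^2}\le\frac{CNw^6}{s^4}\le CN\kappa^2w^2 .
\]
By the Cameron--Martin formula and the symmetry of $\mathcal S$,
\[
P(Z-\zeta\in\mathcal S)=e^{-\Delta/2}\,E\Big[\mathbf 1_{\{Z\in\mathcal S\}}\cosh\Big(\sum_i\int\chi_i\,dW_i\Big)\Big]\ge\tfrac12e^{-\Delta/2}.
\]

If $Z-\zeta\in\mathcal S$, then $\|Z\|_{C^3}\le1$. Moreover, by \eqref{eq:fit} and \eqref{eq:s},
\[
|Z(z_j)-\theta^Tz_j|\le\frac{Cw^2s}{\sqrt n}\le\frac{Cw^3}{\sqrt{n\kappa}},\qquad j=0,\dots,N .
\]
The case $j=0$ bounds $|Z(0)|$, so the event in the lemma occurs. This argument applies to every $\theta$ with $|\theta|_*\le\Lambda$, and these have total probability at least $1/2$. The event therefore has probability at least $\frac14e^{-CN\kappa^2w^2}$, and the factor $\frac14$ can be absorbed into the constant. \hfill$\square$

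\end{document}
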